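\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}

\newcommand{\REG}{\textnormal{REG}}
\newcommand{\Poi}{\textnormal{Poi}}
\newcommand{\Exp}{\textnormal{Exp}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\mi}{\textup{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Price of Delay and Batching in Contextual Bandits with Arbitrary Priors and Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
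\maketitle

\begin{abstract}
We determine how much immediate feedback can be worth in contextual bandits with $K$ actions and i.i.d.\ contexts, with no assumption on the reward model, the prior, or the context space. First, we show that every policy can be run with rewards delayed by $D$ rounds at an additional regret of at most $(K-1)(D+2\sqrt{D\log T}+2\log T)$ in every environment. The reduction treats the policy as a black box and has no parameters. Then, we show that $B$ batches reproduce the entire history of any sequential policy using $1+(K-1)/B+o(1)$ times as many rounds. Both leading constants are optimal. Earlier black-box reductions either multiplied the regret by a factor growing with $D$ or did not allow for contexts. Finally, we apply the results to Bayes-optimal policies and to unbounded delays, and give variants for Thompson Sampling and for linear bandits with many actions.
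\end{abstract}

\section{Introduction}

In a contextual bandit, an agent repeatedly observes a context, takes an action, and collects a reward. The standard model lets it use each reward in the very next round. For instance, Gouverneur \emph{et al.}~\cite{gouverneur}, building on~\cite{russo,neu}, bound the Bayesian regret of Thompson Sampling (TS) by $\sqrt{\Gamma T\,\mi(\Theta;H^{T+1})}$, where $\Gamma$ bounds the average lifted information ratio and $H^{T+1}$ is the history. Their bound holds for any prior and reward model, for an agent that updates its posterior after every round.

In applications, rewards arrive late or in batches~\cite{chapelle}. The effect of this has been studied one algorithm at a time. Delay adds $\tilde O(D\sqrt{K\log N})$ to the regret of policy elimination with $N$ policies~\cite{dudik}. Additive bounds are also known for generalized linear bandits~\cite{howson}, for TS without contexts~\cite{wu}, and for algorithms that already work in few batches~\cite{yang}. For several models, $O(\log\log T)$ batches attain the minimax rate up to logarithmic factors~\cite{perchet,ruan,simchi}. These results preserve an upper bound on the regret of a particular algorithm. They do not compare the best delayed policy with the best sequential one on a given problem. For Bayesian bandits without contexts and with independent arms, constant-factor approximations are given in~\cite{guha}.

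Such a comparison follows from a reduction that applies to every policy, and two kinds are known. The first runs $D+1$ copies of the policy in turn~\cite{weinberger,joulani}. It allows for contexts, but it turns a regret of $\sqrt T$ into $\sqrt{(D+1)T}$. The second keeps a queue of rewards for each action and serves the policy from these queues~\cite{joulani,mandel}. Its cost is additive, and a similar store of samples yields the factor $1+(K-1)/B$ for best-arm identification in~\cite{komiyama}. However, a queue can only answer a request that has been made before, and a context may never repeat. Rejection sampling from uniformly chosen actions~\cite{li} does handle contexts, but it needs $K$ rounds per simulated round and has linear regret.

In this paper, we show that the guarantees of the queue method hold with arbitrary i.i.d.\ contexts. Each stored sample gets a timer, which runs only while the policy would take the stored action in the stored context. The policy receives the sample when the timer expires. The samples it receives then have exactly the law of an undelayed interaction. The analysis rests on a Poisson coupling known as the method of soft local times~\cite{popov}, a relative of the Poisson functional representation~\cite{lielgamal}. The new step is to let the policy's own decisions replenish the Poisson process, so that no sample is rejected.

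Our contributions are the following:
\begin{itemize}
\item A black-box reduction whose cost under a delay $D$ is additive and depends on neither the model nor the contexts (Theorem~\ref{th:delay}). The delays may be unknown and may depend on the rewards.
\item A simulation of any policy with $B$ batches and an overhead of $1+(K-1)/B$ (Theorem~\ref{th:batch}). The case $B=1$ recovers the factor $K$ of~\cite{li}.
\item Lower bounds showing that the constants $K-1$ and $1+(K-1)/B$ cannot be improved, even by an agent that knows the prior (Theorem~\ref{th:lower}).
\item Applications and variants (Section~\ref{sec:applications}). In particular, for every prior, $O(K/\varepsilon)$ batches bring the regret per round within $\varepsilon+1/T$ of the Bayes optimum.
\end{itemize}

\section{Preliminaries}

\subsection{General Notation}

All spaces are standard Borel, logarithms are natural, and $[n]=\{1,\dots,n\}$. We write $\Exp(\lambda)$ for the exponential law of rate $\lambda$, $\Poi(s)$ for a Poisson variable of mean $s$, and $\|v\|_A^2=v^\top Av$. The usual Poisson tail bounds give, for $n,s,\ell\ge0$,
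\begin{align}
\bP\big[\Poi\big((\sqrt n+\sqrt{2\ell})^2\big)<n\big]&\le e^{-\ell},\label{eq:lowtail}\\
\bP\big[\Poi(s)>(\sqrt s+\sqrt\ell)^2\big]&\le e^{-\ell}.\label{eq:uptail}
\end{align}

\subsection{Problem Setting: Contextual Bandits with Late Feedback}

The action set $\cA$ has $K\ge2$ elements. An environment $\theta\in\cO$ consists of a law $P_\theta$ on the context space $\cX$ and a reward kernel $\kappa_\theta$. Neither is known to the agent. In round $t\in[T]$, the agent sees a fresh context $X_t\sim P_\theta$, takes an action $A_t$, and earns $R_t\sim\kappa_\theta(\cdot|X_t,A_t)$. We call $(X_t,A_t,R_t)$ a \emph{sample}. The history $H^t$ consists of the first $t-1$ samples.

\subsubsection{Policies and regret}

A \emph{policy} $\varphi$ is an agent that sees each reward immediately. It can draw its randomness before seeing the context. We therefore describe it by a sequence of \emph{rules} $\psi_t:\cX\to\cA$, where $\psi_t$ is computed from $H^t$ and a random seed, and $A_t=\psi_t(X_t)$. For TS, $\psi_t$ is the optimal rule of a posterior sample. Policies are extended arbitrarily beyond round $T$.

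The gap $\Delta_\theta(x,a)$ is the largest mean reward at $x$ minus the mean reward of $a$. We assume that the gaps lie in $[0,1]$ and make no assumption on the noise. For $X\sim P_\theta$, let $\Delta_\theta(\psi)=\bE[\Delta_\theta(X,\psi(X))]$ and
\[
G_\theta=\sum\nolimits_{a\in\cA}\bE[\Delta_\theta(X,a)]\le K-1 .
\]

\begin{definition}
The \emph{regret} of an agent in the environment $\theta$ is $\REG_\theta=\bE\big[\sum_{t=1}^T\Delta_\theta(X_t,A_t)\big]$. A \emph{Bayesian problem} $\Phi$ also specifies a prior for the environment $\Theta$, and $\REG_\Phi$ is the average of $\REG_\theta$ under this prior.
\end{definition}

\subsubsection{Delays and batches}

Under \emph{delays} $\tau_1,\tau_2,\dots$, the reward $R_i$ is available from round $i+\tau_i+1$ on. Whether it is available in round $t$ may depend arbitrarily on the samples of the rounds before $t$, including $R_i$, and on independent randomness.

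An agent with $B$ \emph{batches} splits the rounds into at most $B$ intervals and sees the rewards of an interval when it ends. It may choose the length of each interval when that interval begins.

We write $\REG^\star_\Phi$, $\REG^{\textnormal{del}(D)}_\Phi$, and $\REG^{\textnormal{bat}(B)}_\Phi$ for the infimum of $\REG_\Phi$ over policies, over agents whose delays all equal $D$, and over agents with $B$ batches, respectively.

\subsubsection{The timer algorithm}

Algorithm~\ref{alg:timer} stands between a policy $\varphi$ and the environment. It keeps a \emph{pool} of samples that $\varphi$ has not yet seen, some of whose rewards are still pending. Each sample has a timer. A sample $(x,a,r)$ is \emph{active} if the current rule satisfies $\psi(x)=a$, which can be checked without knowing $r$. The only extra work is to maintain the timers and to evaluate each new rule on the stored contexts.

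\begin{algorithm}[ht]
\caption{Timer algorithm}
\label{alg:timer}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a policy $\varphi$.
\STATE Set the level $c=0$, empty the pool, and let $\psi$ be the first rule of $\varphi$.
\WHILE{fewer than $T$ rounds have been played}
\STATE Let $u$ be the smallest active timer ($u=\infty$ if there is none). Draw $\zeta\sim\Exp(1)$.
\IF{$u>0$}
\STATE \emph{Advance:} subtract $\min(\zeta,u)$ from all active timers. If $\zeta<u$, play one round with $\psi$ and store the sample with timer $c$.
\ELSIF{the reward of the expired sample has arrived}
\STATE \emph{Release:} move that sample from the pool to the history of $\varphi$, and let $\psi$ be the next rule of $\varphi$.
\ELSE
\STATE \emph{Explore:} increase $c$ by $\zeta/K$. Play one round with a uniform action and store the sample with timer $c$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{Main results}

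In Section~\ref{sec:delay}, we show that Algorithm~\ref{alg:timer} simulates the policy exactly and we bound its regret. In Section~\ref{sec:batch}, we run the same simulation in batches. In Section~\ref{sec:lower}, we show that no other method has better leading constants.

\subsection{Bounding the price of delay}
\label{sec:delay}

Fix $\theta$. On the space of samples $\cZ=\cX\times\cA\times\bR$, consider the measure $\nu(dx,a,dr)=P_\theta(dx)\kappa_\theta(dr|x,a)$. It has mass $K$, and $\nu/K$ is the law of a round played with a uniform action. For a rule $\psi$, let $E_\psi=\{(x,a,r):a=\psi(x)\}$. Then $\nu(E_\psi)=1$, and the restriction of $\nu$ to $E_\psi$ is the law of a round played with $\psi$.

A \emph{field} is a Poisson process on $\cZ\times(0,\infty)$ whose intensity is the product of $\nu$ and the Lebesgue measure. The second coordinate of a point is its \emph{height}. The next lemma is an elementary case of the coupling in~\cite{popov}.

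\begin{lemma}
\label{lem:field}
Let $E\subseteq\cZ$ with $\nu(E)>0$, and let $(Z,\xi)$ be the lowest point of a field with $Z\in E$. Then $Z\sim\nu(\cdot|E)$ and $\xi\sim\Exp(\nu(E))$ are independent. Given $u\in(0,\infty]$, lower all points over $E$ by $\min(\xi,u)$, and delete $(Z,\xi)$ if $\xi\le u$. The result is a field, independent of $\min(\xi,u)$ and of the deleted point.
\end{lemma}
\begin{IEEEproof}
The points over $E$ are independent of the others. They form a Poisson process on the half-line with rate $\nu(E)$ and i.i.d.\ marks. The claim is its strong Markov property at the stopping time $\min(\xi,u)$.
\end{IEEEproof}

The \emph{ideal run} of $\varphi$ on a field $\Pi$ is defined as follows. At step $j$, the policy computes $\psi_j$ from $Z_1,\dots,Z_{j-1}$ and its seed. We apply Lemma~\ref{lem:field} with $E=E_{\psi_j}$ and $u=\infty$, and call the deleted point $(Z_j,\xi_j)$. By induction, $Z_1,Z_2,\dots$ is distributed as an undelayed history of $\varphi$. Moreover, the $\xi_j$ are i.i.d.\ $\Exp(1)$ and independent of this history and of the rules. Hence
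\begin{equation}
\label{eq:ideal}
\bE\Big[\sum\nolimits_{j=1}^T\xi_j\,\Delta_\theta(\psi_j)\Big]=\REG_\theta(\varphi).
\end{equation}

\begin{theorem}
\label{th:delay}
Let $\varphi$ be any policy, let $\varphi'$ be Algorithm~\ref{alg:timer} with input $\varphi$, and let $\theta$ be any environment. The released samples can be coupled to be an initial segment of an undelayed history of $\varphi$. If $\bE[\max_{t\le T}\tau_t]\le D$, then
\[
\REG_\theta(\varphi')\le\REG_\theta(\varphi)+G_\theta\,c(D,T),
\]
where $c(D,T)=D+2\sqrt{D\log T}+2\log T$.
\end{theorem}

\begin{IEEEproof}
An advance that plays no round is followed by a release or an exploration. So the loop has at most $3T$ iterations, and the sums below are finite.

\emph{Step 1: one field drives the algorithm.} We generate the variables $\zeta$ and the samples from a \emph{reserve}, which is initially a field $\Pi$. In an advance, apply Lemma~\ref{lem:field} to the reserve with $E=E_\psi$ and the current $u$, and set $\zeta=\xi$. In an exploration, apply it with $E=\cZ$ and $u=\infty$, and set $\zeta=K\xi$. In both cases, the deleted point, if any, gives the sample of the round played.

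By induction, the reserve is always a field independent of the past. Here the past includes the pending rewards and the arrivals so far, so it determines the type of the next iteration. This construction therefore has the same law as the algorithm interacting with $\theta$.

\emph{Step 2: the algorithm performs the ideal run.} Form a configuration of points from the pool, with timers as heights, and from the reserve raised by $c$. Initially this configuration is $\Pi$.
\begin{itemize}
\item An exploration leaves it unchanged. The reserve is lowered by $\zeta/K$, the level rises by $\zeta/K$, and the deleted point enters the pool at the height it already had.
\item An advance lowers all its points over $E_\psi$ by $\min(\zeta,u)$, and none goes below zero. If a point leaves the reserve, it enters the pool at its new height $c$.
\item A release deletes a point over $E_\psi$ at height zero.
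\end{itemize}
Thus, whatever the delays are, the configuration follows the ideal run on $\Pi$. The $j$-th released sample is $Z_j$, and the amounts $\min(\zeta,u)$ of the advances made with $\psi_j$ sum to at most $\xi_j$.

\emph{Step 3: the regret of the advances.} Given the past, an advance plays a round with probability $1-e^{-u}$, which is also the conditional mean of $\min(\zeta,u)$. The expected gap of that round is $\Delta_\theta(\psi)$. So the expected regret of all advances equals the expected sum of $\min(\zeta,u)\Delta_\theta(\psi)$ over them. At most $T-1$ samples are released before round $T$, so only $\psi_1,\dots,\psi_T$ occur. By Step 2 and~\eqref{eq:ideal}, this regret is at most $\REG_\theta(\varphi)$.

\emph{Step 4: the regret of the explorations.} Let $c_t$ be the level when the sample of round $t$ is stored. Given the past, an exploration has expected gap $G_\theta/K$ and raises the level by $1/K$ on average. So the explorations have expected regret $G_\theta\bE[c_T]$.

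Consider a clock that gains $\min(\zeta,u)$ in an advance and $\zeta$ in an exploration. Let $\sigma_t$ be its reading when round $t$ is played. A round is played exactly when $\zeta$ is not truncated. By memorylessness, the increments $\sigma_t-\sigma_{t-1}$ are i.i.d.\ $\Exp(1)$.

Suppose that round $t$ is an exploration, caused by the expired sample of round $i$. Its reward is missing, so $t-i\le\tau_i$. Its timer has run from $c_i$ to zero, so the advances since round $i$ have added at least $c_i$ to the clock. The explorations have added $K(c_t-c_i)$. Therefore
\[
\sigma_t-\sigma_i\ge c_i+K(c_t-c_i)\ge c_t .
\]
Apply this to the last exploration, or take $i=t$ if there is none. With $\tau=\max_{t\le T}\tau_t$ and $\lambda\in(0,1)$, we get
\begin{multline*}
\lambda c_T+\tau\log(1-\lambda)\\
\le\log\sum\nolimits_{1\le i\le t\le T}e^{\lambda(\sigma_t-\sigma_i)}(1-\lambda)^{t-i}.
\end{multline*}
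Each summand has mean one. By Jensen's inequality, the right side has mean at most $2\log T$. Put $y=\lambda/(1-\lambda)$ and use $-\log(1-\lambda)\le\lambda(1+y/2)$ to obtain
\[
\bE[c_T]\le D(1+y/2)+2(1+1/y)\log T .
\]
The infimum over $y>0$ is $c(D,T)$.
\end{IEEEproof}

Some assumption on the order of the contexts is needed. Let $K=2$, and let each context appear in $D+1$ consecutive rounds and never again. At each context, let an independent uniform action pay one and the other pay zero. The optimal regret is then $\lceil T/(D+1)\rceil/2$ without delay and $T/2$ with delay $D$.

\subsection{Bounding the price of batches}
\label{sec:batch}

A point at height above $c$ cannot be released within time $c$. The rounds that refill the pool during that time can therefore be postponed and played together.

\begin{theorem}
\label{th:batch}
Let $\varphi$ be any policy, $B\ge1$, and $\rho=1+(K-1)/B$. There are agents with $B$ batches, whose lengths do not depend on the data, with the following properties in every environment $\theta$.

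(i) For any given $s>0$, the agent plays $\Poi(\rho s)$ rounds. It outputs the first $M$ samples of an undelayed history of $\varphi$, where $M\sim\Poi(s)$ is independent of that history. In particular,
\[
\rho\big(\sqrt n+3\sqrt{\log(2/\delta)}\big)^2
\]
rounds suffice to reproduce the law of $H^{n+1}$ within total variation distance $\delta$.

(ii) The agent plays $T$ rounds and its regret is at most
\[
\REG_\theta(\varphi)+\frac{G_\theta}{B+K-1}\big(\sqrt T+\sqrt{2\log T}\big)^2+1 .
\]
\end{theorem}

\begin{IEEEproof}
Fix $c>0$. The first batch has $\Poi(Kc)$ rounds with uniform actions. Its samples get independent timers, uniform on $[0,c]$.

Each batch is followed by a \emph{phase} of duration $c$, in which no round is played. The active timers decrease at unit speed, and each expired sample is released to $\varphi$, which then changes the rule. Let $\psi^v$ be the rule in force at time $v\in[0,c]$ of the phase.

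The next batch has $\Poi(c)$ rounds. In each of them, the agent draws $v$ uniformly from $[0,c]$, plays $\psi^v$, and gives the resulting sample $(x,a,r)$ the timer
\begin{equation}
\label{eq:timer}
c-\int_v^c\mathbf 1\{\psi^{v'}(x)=a\}\,dv' .
\end{equation}

To analyze this agent, view the ideal run in continuous time, with the points over $E_\psi$ descending at unit speed. We claim that the two can be coupled so that, at the start of each phase, the pool consists of the points of height at most $c$, and the higher points form a raised field independent of the past. This holds for the first phase by construction.

During a phase, no point that starts above $c$ reaches zero. So the agent and the ideal run release the same samples, and the rules $\psi^v$ are independent of the higher points. Condition on these rules and apply Lemma~\ref{lem:field} repeatedly on each interval where the rule is constant. The points that cross height $c$ do so at the times of a Poisson process of rate one. A point that crosses at time $v$ is a sample played with $\psi^v$, and it ends the phase at height~\eqref{eq:timer}. The points left above $c$ form an independent raised field. The crossing points thus have the law of the next batch, which proves the claim.

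The $B$ batches contain $\Poi((B+K-1)c)$ rounds, and the $B$ phases last $Bc$ in total.

(i) Take $c=s/B$. The number of releases is $M=\max\{j:\xi_1+\dots+\xi_j\le s\}$, which is $\Poi(s)$ and independent of the $Z_j$. For the last claim, let $\ell=\log(2/\delta)$ and $s=(\sqrt n+\sqrt{2\ell})^2$. By~\eqref{eq:lowtail} and~\eqref{eq:uptail}, with probability at least $1-\delta$ we have $M\ge n$ and at most $\rho(\sqrt s+\sqrt\ell)^2$ rounds. The agent gives up otherwise.

(ii) Take $(B+K-1)c=(\sqrt T+\sqrt{2\log T})^2$ and stop at round $T$. If the batches are too short, pad the last one with arbitrary actions. By~\eqref{eq:lowtail}, this costs at most one in expectation. The first batch costs at most $cG_\theta$. Given the past, a later batch costs at most $\int_0^c\Delta_\theta(\psi^v)\,dv$. If it begins by round $T$, it uses only rules $\psi_j$ with $j\le T$. Since $\psi_j$ is in force for a total time of at most $\xi_j$, \eqref{eq:ideal} completes the proof.
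\end{IEEEproof}

Part (i) is not specific to regret. Whatever can be estimated, tested, or identified from a sequential history can also be obtained from the batched data. By data processing, these data also carry at least $\bP[M\ge n]\,\mi(\Theta;H^{n+1})$ nats about $\Theta$, for every prior.

\subsection{Matching lower bounds}
\label{sec:lower}

\begin{theorem}
\label{th:lower}
Let $K\ge2$ and $D,B\ge1$. In each of the following statements, $\Phi$ has finitely many parameters, a known context law, and rewards in $[0,1]$.

(i) For every $T\ge(2KD)^{2K+1}$, there is a problem $\Phi$ with
\[
\REG^{\textnormal{del}(D)}_\Phi\ge\REG^\star_\Phi+(K-1)D-1 .
\]

(ii) For every $T$, there is a problem $\Phi$ with
\[
\REG^{\textnormal{bat}(B)}_\Phi\ge\REG^\star_\Phi+\frac{K-1}{4}\Big\lfloor\frac{T}{4B+K}\Big\rfloor-1 .
\]

(iii) For every $1\le\rho'<1+(K-1)/B$, there is $\delta>0$ such that the following holds for infinitely many $n$. There are a problem $\Phi$ and a policy whose history $H^{n+1}$ no agent with $B$ batches and $\rho'n$ rounds can reproduce within total variation distance $\delta$ in all environments of $\Phi$.
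\end{theorem}

For fixed $K$ and $T=(2KD)^{2K+1}$, we have $c(D,T)/D\to1$ as $D\to\infty$. So part (i) matches Theorem~\ref{th:delay}, including the constant. Part (iii) does the same for Theorem~\ref{th:batch}(i), and part (ii) matches Theorem~\ref{th:batch}(ii) up to a constant factor when $T/(B+K)$ is large. An agent with delay $D$ can be run in batches of length $D+1$. Hence part (ii) also gives a price of order $KD$, for large $D$, already at $T=K(D+1)$.

The proof embeds a game of pointer-chasing type~\cite{nisan} in a contextual bandit.

\begin{definition}
A \emph{route} is a random sequence of actions $b_1,\dots,b_n$ of random length $n\le T$, with $b_1$ fixed. In the \emph{route game}, a player takes $T$ actions under a delay or batch constraint. The \emph{progress} $V$ is the largest $j\le n$ such that every action occurs in $b_1,\dots,b_j$ at most as often as in the rounds whose feedback has arrived. While $V<n$, the player sees $b_1,\dots,b_{V+1}$ and nothing else. Let $N\ge n$ be the number of rounds that begin with $V<n$.
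\end{definition}

\begin{lemma}
\label{lem:embed}
For every route and $\varepsilon>0$, there is a problem $\Phi$ of the kind in Theorem~\ref{th:lower} with these properties.

(a) Some policy has regret at most $(1-1/K)\bE[n]+\varepsilon$. Its first $n$ samples identify the optimal rule with probability at least $1-\varepsilon$.

(b) For every agent under a delay or batch constraint, there is a randomized player under the same constraint such that the agent's regret is at least $(1-1/K)\bE[N]-\varepsilon$. The agent identifies the optimal rule with probability at most $\varepsilon+\bP[V=n\text{ at the end}]$.
\end{lemma}

\begin{lemma}
\label{lem:game}
In the three settings of Theorem~\ref{th:lower}, there are routes on which every player satisfies, respectively:

(i) $\bE[N-n]\ge KD-1/2$;

(ii) $\bE[N-n]\ge\frac K4\lfloor T/(4B+K)\rfloor$;

(iii) $\bP[V<n\text{ at the end}]\ge K^{-L}$, where $L$ depends only on $(K,B,\rho')$, the length $n$ is any fixed multiple of $L$, and $T=\lfloor\rho'n\rfloor$.
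\end{lemma}

Both lemmata are proved in Appendix~\ref{app:proofs}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
For (i) and (ii), combine the lemmata with $\varepsilon=1/4$. For (iii), take $\varepsilon=\delta=K^{-L}/4$. An agent that reproduced the history of the policy in Lemma~\ref{lem:embed}(a) would identify the optimal rule with probability at least $1-\varepsilon-\delta$. This exceeds the bound $\varepsilon+1-K^{-L}$ given by Lemma~\ref{lem:embed}(b).
\end{IEEEproof}

\section{Applications}
\label{sec:applications}

\subsection{Bayes-optimal and minimax policies}

The reductions do not depend on $\theta$. We may therefore apply them to a nearly optimal policy, even if we cannot describe it, and then average or maximize over $\theta$.

\begin{corollary}
\label{cor:bayes}
For every Bayesian problem $\Phi$,
\begin{align*}
\REG^{\textnormal{del}(D)}_\Phi&\le\REG^\star_\Phi+(K-1)\,c(D,T),\\
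\REG^{\textnormal{bat}(B)}_\Phi&\le\REG^\star_\Phi+\frac{4(K-1)T}{B+K-1}+1 .
\end{align*}
The same bounds hold for the minimax regret over any class of environments.
\end{corollary}

Thus a delay leaves even the leading constant of the optimal regret unchanged whenever $K(D+\log T)$ is of smaller order than that regret. The second bound is of interest when the model is so large that the optimal regret is of order $T$, as in the high-dimensional regime of~\cite{singhvi}. It shows that $\lceil4K/\varepsilon\rceil$ batches come within $\varepsilon T+1$ of the optimum, in any dimension.

\subsection{Unbounded delays and lost rewards}

When delays have heavy tails or can be infinite, their maximum can be replaced by a quantile. For multi-armed bandits, bounds of this form appear in~\cite{lancewicki,wu}.

\begin{corollary}
Let the delays be i.i.d.\ and independent of the samples, and let $q=\bP[\tau_1\le D]>0$. For every policy $\varphi$, there is an agent that knows only $D$ and whose regret in every environment is at most $\REG_\theta(\varphi)/q+G_\theta\,c(D,T)$.
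\end{corollary}
\begin{IEEEproof}
Replace each reward that takes more than $D$ rounds by the symbol ``lost''. This feedback has delay at most $D$, and the proof of Theorem~\ref{th:delay} does not require real-valued feedback. Apply it to the policy that runs $\varphi$ but repeats its rule after each lost reward. This policy uses at most $T$ rules, each for at most $1/q$ rounds on average. Its regret is therefore at most $\REG_\theta(\varphi)/q$.
\end{IEEEproof}

\subsection{Thompson Sampling}

Theorem~\ref{th:delay} transfers every guarantee of TS to delayed feedback. If one only wants to keep the information bound of~\cite{gouverneur}, then TS needs no modification and the factor $K$ disappears. As in that paper, it is enough to control the information ratio on average.

\begin{proposition}
Let the context law be known and the rewards lie in $[0,1]$, with means $\langle w_\Theta(x),m(x,a)\rangle$ for a known map $m$ into $\bR^d$. (This always holds with $d=K$.) If all delays equal $D$, then TS applied to the available rewards satisfies
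\[
\REG_\Phi\le\sqrt{dT\,\mi(\Theta;H^{T+1})/2}+D .
\]
\end{proposition}
\begin{IEEEproof}
Let $m_t^\star$ and $m_t$ be the features of the optimal and of the chosen action in round $t$. Let $v_t=w_\Theta(X_t)-\bE[w_\Theta(X_t)|H^t,X_t]$. On a fresh context, a rule sampled from the posterior given $H^t$ has expected regret $r_t=\bE\langle v_t,m_t^\star\rangle$. Round $t+D$ uses such a rule, so $\REG_\Phi\le D+\sum_{t\le T}r_t$.

Let $\Sigma=\bE[m_t^\star m_t^{\star\top}|H^{t-D},X_t]$, where $H^s$ is empty for $s\le1$. Then $m_t^\star$ lies in the range of $\Sigma$ a.s., and $\bE\|m_t^\star\|_{\Sigma^+}^2\le d$ for the pseudo-inverse $\Sigma^+$. By the definition of TS, also $\Sigma=\bE[m_tm_t^\top|H^t,X_t,\Theta]$. The Cauchy--Schwarz and Pinsker inequalities give
\begin{align*}
r_t^2&\le d\,\bE\|v_t\|_\Sigma^2=d\,\bE\big[\langle v_t,m_t\rangle^2\big]\\
&\le\tfrac d2\,\mi(\Theta;R_t|H^t,X_t,A_t).
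\end{align*}
The chain rule and Cauchy--Schwarz over $t$ finish the proof.
\end{IEEEproof}

\subsection{Linear contextual bandits with many actions}

With linear means and Gaussian noise, the pool can be replaced by a sufficient statistic, from which rewards are split off as in~\cite{rasines}. The cost then depends on the dimension instead of $K$, and the contexts may be any fixed sequence.

\begin{proposition}
Let $R_t\sim\mathcal N(\langle\theta,m(x_t,A_t)\rangle,1)$, where $\theta$ and the features lie in the unit ball of $\bR^d$ and each set $m(x_t,\cA)$ is compact. Let the delays be at most a known $D$. There is a set $\cS$ of at most $5(D+1)d\log(1+T^3)$ rounds, determined online by the contexts alone, such that any policy can be run on the other rounds with simulated immediate rewards. The law of its history is within total variation distance $1/T$ of the undelayed law on those rounds.
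\end{proposition}
\begin{IEEEproof}
Hold every reward for exactly $D$ rounds. Let $m_s$ be the feature played in round $s$ and
\[
\Lambda_t=T^{-2}I+\sum\nolimits_{s\in\cS,\,s<t-D}m_sm_s^\top .
\]
If $\max_a\|m(x_t,a)\|_{\Lambda_t^{-1}}^2\ge1/(D+1)$, put $t$ in $\cS$ and play a maximizer. Otherwise, let the policy choose.

Maintain a pair $(W,Y)$ such that $Y\sim\mathcal N(W\theta,W)$ given the simulated history, starting from $W=T^{-2}I$. Drawing the first $Y$ from $\mathcal N(0,W)$ instead costs at most $1/T$ in total variation. When a true reward $R_s$ becomes available, add $(m_sm_s^\top,m_sR_s)$ to the pair. When the policy plays a feature $m$, give it
\[
\tilde R\sim\mathcal N\big(m^\top W^{-1}Y,\;1-m^\top W^{-1}m\big)
\]
and subtract $(mm^\top,m\tilde R)$ from the pair. Then $\tilde R\sim\mathcal N(\langle\theta,m\rangle,1)$ and $\textnormal{Cov}(Y,\tilde R)=m$. So $Y-m\tilde R$ is independent of $\tilde R$ and has the required law. This step needs $mm^\top\prec W$. That holds because $W-mm^\top$ is $\Lambda_t$ minus at most $D+1$ matrices, each $\prec\Lambda_t/(D+1)$.

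The total increase of $\log\det\Lambda_t$ is at most $J=d\log(1+T^3)$. Hence at most $DJ/\log2$ rounds have $\det\Lambda_{t+D}\ge2\det\Lambda_t$. Every other $t\in\cS$ has $\Lambda_{t+D}\preceq2\Lambda_t$, so $m_t$ raises the log-determinant by at least $\log(1+\frac1{2(D+1)})\ge\frac1{3(D+1)}$. Thus $|\cS|\le5(D+1)J$.
\end{IEEEproof}

\section{Conclusion}

With i.i.d.\ contexts, the value of immediate feedback is limited by the number of actions, whatever the complexity of the model. A delay of $D$ rounds costs any policy at most about $(K-1)D$ in regret (Theorem~\ref{th:delay}). A restriction to $B$ batches costs at most a factor of about $1+(K-1)/B$ in sample size (Theorem~\ref{th:batch}). Neither constant can be improved (Theorem~\ref{th:lower}).

Two questions remain open. We do not know whether the terms in $\log T$ in Corollary~\ref{cor:bayes} are needed for short delays. Also, our lower bounds use rewards that take many values, and the optimal constants for binary rewards may be smaller.

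\appendices
\section{Proofs of lemmata}
\label{app:proofs}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:embed}]
We hide the route with Shamir's secret sharing~\cite{shamir}. Let $\bF$ be a large finite field, and let the contexts be uniform on $\cX=\bF\setminus\{0\}$. Let $F:\cX\to\cA$ be a uniformly random rule, independent of the route. Encode all actions and all rules as distinct elements of some $\bF^k$. For $j\in[T]$, let the message $U_j$ be $b_{j+1}$ if $j<n$, and $F$ otherwise.

For $a\in\cA$ and $i,j\in[T]$, let $p_{a,i,j}$ be independent uniform polynomials of degree less than $i$ with coefficients in $\bF^k$. The value $p_{a,i,j}(0)$ is determined by the values at $i$ distinct contexts. It is uniform and independent of the values at fewer contexts. Let $i_l$ be the number of occurrences of $b_l$ in $b_1,\dots,b_l$, and put
\[
C_j=U_j+\sum\nolimits_{l\le\min(j,n)}p_{b_l,i_l,j}(0).
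\]
The parameter $\Theta$ consists of the route, $F$, and the polynomials. For a small $\eta<1/2$, the reward of $a$ at $x$ is
\[
(1-\eta)\mathbf 1\{a=F(x)\}+\eta\,\textnormal{code}\big((p_{a,i,j}(x))_{i,j},(C_j)_j\big),
\]
where $\textnormal{code}$ is an injection into $[0,1]$. A reward thus reveals exactly the indicator, the polynomial values, and the $C_j$. The optimal rule is $F$, and all other actions have gaps in $[1-2\eta,1]$.

We may sample the contexts without replacement. This changes probabilities by at most $T^2/|\cX|$ and regrets by at most $T^3/|\cX|$.

(a) After playing $b_1,\dots,b_j$, a policy knows every term of the sum in $C_j$ and recovers $U_j$. It can therefore follow the route, learn $F$ after $n$ rounds, and play $F$ from then on. The route is independent of $F$, so each of the first $n$ rounds costs at most $1-1/K$ on average.

(b) Fix the contexts, the actions, and the set of rounds whose feedback has arrived. Condition on $F$ and on a route with $V<n$. The law of the observed polynomial values does not depend on $F$ or on the route. The $C_j$ with $j\le V$ are functions of these values and of $b_1,\dots,b_{V+1}$. Each $C_j$ with $j>V$ contains the term $p_{b_{V+1},i_{V+1},j}(0)$. Only $i_{V+1}-1$ rewards of the action $b_{V+1}$ have arrived, so these $C_j$ are i.i.d.\ uniform and independent of the other observations.

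Hence the likelihood of the observations depends on the route only through $b_1,\dots,b_{V+1}$, and on $F$ only through its values at past contexts. This has two consequences.

First, the conditional law of each new observation is a ratio of such likelihoods. A player can therefore generate the agent's observations with private randomness, and copy its actions, for as long as $V<n$.

Second, while $V<n$, the values of $F$ at new contexts are i.i.d.\ uniform given the route and the observations. Each of the $N$ rounds thus costs at least $(1-2\eta)(1-1/K)$ on average. If $V<n$ at the end, a guess of $F$ succeeds with probability at most $K^{T-|\cX|}$. Taking $\eta$ small and $\bF$ large completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:game}]
By conditioning on its seed, we may assume that the player is deterministic. We extend its strategy arbitrarily to all routes. The \emph{surplus} of an action relative to a prefix of the route is its number of plays minus its number of occurrences in the prefix.

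(i) Let $\cA=[K]$. For $a=K,\dots,1$, define
\[
w_a=KD+\sum\nolimits_{a'>a}Q_{a'},\qquad Q_a=2K^2D^2w_a .
\]
The route consists of $n_1$ copies of action $1$, then $n_2$ copies of action $2$, and so on. The $n_a$ are independent and uniform on $[Q_a]$. Note that $n+KD\le KD(1+2K^2D^2)^K\le T$.

Let $\cE=\{N<n+KD\}$, and let $N_a$ count the plays of $a$ in the first $N$ rounds. On $\cE$, round $N+1$ begins with $V=n$. So $N_a\ge n_a$ for all $a$, and $\sum_a(N_a-n_a)<KD$. Hence $\cE$ is the union of the events $\cE_a=\cE\cap\{N_a<n_a+D\}$.

Fix $a$ and $n_1,\dots,n_{a-1}$. The \emph{reference run} is the play against the route with $n_{a'}=Q_{a'}$ for all $a'\ge a$. Let $S$ be its first round before which every $a'<a$ has been played at least $n_{a'}$ times. Let $z$ be its number of plays of $a$ before round $S$. The actual run agrees with the reference run before round $S$. If the $n_a$-th play of $a$ occurs in round $t$, the two runs also agree up to round $t+D$, since the player has seen the same prefixes. On $\cE_a$, both $S$ and $t$ exist, $S-1\le N$, and $t+D\le N$.

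We count the values of $n_a$ that are compatible with $\cE_a$. If $n_a\le z$, then $z\le N_a<n_a+D$, which leaves at most $D$ values.

If $n_a>z$, then $t\ge S$. Since $N_a<n_a+D$, one of the rounds $t+1,\dots,t+D$ uses an action other than $a$. The number of rounds in $[S,N]$ that use such an action is at most
\[
\sum\nolimits_{a'\ne a}(N_{a'}-n_{a'})+\sum\nolimits_{a'>a}n_{a'}\le w_a-1 .
\]
So $t$ lies within $D$ rounds before one of the first $w_a-1$ such rounds of the reference run. As $t$ determines $n_a$, this leaves at most $D(w_a-1)$ values.

Therefore $\bP[\cE]\le\sum_aDw_a/Q_a=1/(2KD)$, and $\bE[N-n]\ge KD(1-\bP[\cE])\ge KD-1/2$.

(ii) Let $\ell=\lfloor T/(4B+K)\rfloor$, which we may assume to be positive. Consider $4B+1$ blocks, each made of $\ell$ copies of one action. The first action is fixed and the others are i.i.d.\ uniform. The route consists of the first $J$ blocks, where $J$ is independent and uniform on $[4B]$.

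Let the player face all $4B+1$ blocks. Let $T_j$ be the last round of the batch that completes block $j$, with $T_j=\infty$ if there is none. Against the actual route, $N=\min(T_J,T)$.

Both $T_j$ and the actions up to round $T_j$ are determined by the first $j$ blocks. If $T_j\le j\ell+K\ell/2$, then at most $K/2$ actions have a surplus of $\ell$ or more relative to these blocks. With conditional probability at least $1/2$, the same batch then fails to complete block $j+1$, so that $j$ is the last block it completes. At most $B$ indices have this property. Hence
\[
\sum\nolimits_{j\le4B}\bP[T_j\le j\ell+K\ell/2]\le2B .
\]
Since $T\ge n+K\ell/2$, we get $N-n\ge K\ell/2$ with probability at least $1/2$.

(iii) Choose $L$ with $1+(K-1)(1/B-B/L)>\rho'$. The route has $L$ blocks of length $\ell=n/L$, drawn as in (ii). It suffices to construct one such route on which the player fails.

We build it as the game proceeds. Before each batch, the route is fixed up to the end of the block that contains $b_{V+1}$. After the batch, let the progress advance through this block as far as it can. If it reaches the end of the block, pick an action of smallest surplus. Assign this action to the following blocks until the progress stops or the route ends.

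Let $V_i$ be the progress and $h_i$ the second smallest surplus after batch $i$ has been processed, with $V_0=h_0=0$. New plays do not lower any surplus, and finishing the current block lowers one surplus by at most $\ell$. The remaining progress uses only the smallest surplus. Hence
\[
h_i\ge h_{i-1}-\ell\quad\text{and}\quad h_i\ge V_i-V_{i-1}-\ell .
\]
If $V_B=n$, then some batch has $V_i-V_{i-1}\ge n/B$, and so $h_B\ge n/B-B\ell$. The player has then used at least $n+(K-1)h_B>\rho'n$ rounds, a contradiction.
\end{IEEEproof}

\end{document}
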